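# Kernel Conditional Moment Tests at Exponentially Small Levels via Spectral Self-Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel conditional moment (KCM) test of Muandet, Jitkrittum and Kübler rests on a weak limit, which controls its size only at a fixed level $\alpha$. We compare the same statistic with the same limit law, using the eigenvalues of the Gram matrix in place of the population eigenvalues. We prove a finite-sample bound on the *relative* error of the resulting size, with universal constants and no condition on eigenvalue gaps or decay. With three moments, the size is $\alpha(1+o(1))$ whenever $\log(1/\alpha)=o(n^{1/3})$. With $r\in[2,3)$ moments, this holds whenever $\log(1/\alpha)=O(n^{1-2/r})$. Both ranges are sharp, and under regularity conditions both persist when the parameter is estimated from the test data. In contrast, with $r>2$ moments, the population eigenvalues and the original multinomial bootstrap can fail at levels just below $n^{-(r-2)}$.

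## 1 INTRODUCTION

Regression, instrumental variable and structural models all assert that a residual has conditional mean zero. Following the approach of Bierens (1982), Muandet et al. (2020) test such a restriction by embedding it in a reproducing kernel Hilbert space (RKHS). Their main testing theorem gives the null limit of their statistic, a weighted sum of centered chi-square variables. It leads to a bootstrap test that is valid and consistent at each fixed level.

A fixed level is often not enough. Screening many responses, or many kernels, requires a very small level $\alpha$ for each test, and what matters then is the ratio of the size to $\alpha$. Weak convergence says nothing about this ratio. Even an additive error of order $1/n$ controls it only for $\alpha\gg1/n$. Relative error bounds under low moments are known for Student's and Hotelling's statistics. Those statistics invert the sample covariance, which is not possible in an infinite-dimensional RKHS.

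We show that the inversion is unnecessary. *Computing the critical value from the sample covariance makes the KCM test accurate at exponentially small levels, over the same range and under the same moments as Student's test* (Theorems 3.1 and 4.1). This range cannot be enlarged (Theorem 4.2). Neither of the two critical values of Muandet et al. (2020) has this property (Theorem 4.3). The guarantee also extends to estimated parameters (Theorem 4.4).

The calibration itself is known (Hansen, 1996; Gretton et al., 2009). Our contribution is the analysis of its tail. To our knowledge, it is the first Cramér-type theorem for the size of a test based on a Hilbert norm that needs only polynomial moments. Appendix A contains the proofs.

## 2 BACKGROUND

We recall the KCM test, collect the results that we cite, and state our assumptions.

### 2.1 THE KCM TEST

Let $U=(X,Z)$, where $X$ takes values in a subset $\mathcal X$ of a Euclidean space. Let $\psi(Z;\theta)\in\mathbb R^q$ be a residual. The null hypothesis is
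$$H_0:\quad \mathbb E[\psi(Z;\theta)\mid X]=0\quad\text{a.s.}$$
For a kernel $k$ with RKHS $\mathcal F$, put
$$\xi_\theta(u)=\psi(z;\theta)k(x,\cdot)\in\mathcal F^q,\qquad h_\theta(u,u')=\langle\xi_\theta(u),\xi_\theta(u')\rangle=\psi(z;\theta)^\top\psi(z';\theta)k(x,x').$$
The maximum moment restriction $\mathbb M(\theta)=\|\mathbb E\xi_\theta(U)\|$ vanishes under $H_0$. Its square is estimated by
$$\widehat{\mathbb M}_n^2=\frac1{n(n-1)}\sum_{i\ne j}h_\theta(u_i,u_j).$$
Throughout, $W,W_1,W_2,\dots$ are independent standard normal variables, independent of the data, with distribution function $\Phi$.

**Theorem 2.1** (Muandet et al., 2020, Theorem 4.1(2)). *Let $U'$ be an independent copy of $U$. Under $H_0$, if $\mathbb Eh_\theta^2(U,U')<\infty$, then*
$$n\widehat{\mathbb M}_n^2\xrightarrow{d}\sum_j\tau_j(W_j^2-1),$$
*where $\tau_1\ge\tau_2\ge\cdots$ are the eigenvalues of $h_\theta$.*

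Their test rejects when $n\widehat{\mathbb M}_n^2$ exceeds the $(1-\alpha)$-quantile $\gamma_{1-\alpha}$ of this limit. Its feasible version uses the conditional quantile $\hat\gamma_{1-\alpha}$ of
$$\frac1n\sum_{i\ne j}(w_i-1)(w_j-1)h_\theta(u_i,u_j),\qquad (w_i)\sim\mathrm{Mult}(n;\tfrac1n,\dots,\tfrac1n).\tag{1}$$

### 2.2 GAUSSIAN VECTORS AND SELF-NORMALIZED SUMS

Let $\mathcal H$ be a separable real Hilbert space and $\mathcal T$ its cone of positive trace-class operators. For $A\in\mathcal T$, we write $\|A\|$ for the operator norm and $G_A$ for a centered Gaussian vector with covariance $A$.

Anderson's (1955) inequality states that $P(\|G_A+ty\|\le a)$ is nonincreasing in $|t|$. For independent centered $Y_i\in\mathcal H$, we also use the Hoeffding and Rosenthal inequalities (Pinelis, 1994):

- If $\|Y_i\|\le a$, then $P(\|\sum_{i\le n} Y_i\|\ge t)\le2e^{-t^2/(2na^2)}$.
- If $p\ge2$, then $\mathbb E\|\sum Y_i\|^p\le C_p\{(\sum\mathbb E\|Y_i\|^2)^{p/2}+\sum\mathbb E\|Y_i\|^p\}$.

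The next result is needed only to prove sharpness.

**Theorem 2.2** (Jing et al., 2003; Wang, 2011). *Let $\psi_i$ be i.i.d. real variables with mean zero, variance one and $m_3=\mathbb E|\psi_1|^3<\infty$. Put*
$$R_n(x)=P\Big(\sum\psi_i\ge x\big(\sum\psi_i^2\big)^{1/2}\Big)\Big/\big(1-\Phi(x)\big).$$

1. *For $0\le x\le n^{1/6}m_3^{-1/3}$, we have $|R_n(x)-1|\le C(1+x)^3m_3/\sqrt n$, with $C$ universal.*
2. *For a fixed law with four moments and $0\le x=O(n^{1/6})$, we have $R_n(x)=(1+o(1))\exp\{-x^3\mathbb E\psi_1^3/(3\sqrt n)\}$.*

### 2.3 MAIN ASSUMPTIONS

**(A1)** The observations $u_1,\dots,u_n$ are i.i.d. copies of $U$.

**(A2)** The kernel $k$ is measurable and $\mathcal F$ is separable.

**(A3)** $0<\mathbb Eh_\theta(U,U)=\mathbb E\|\xi_\theta(U)\|^2<\infty$.

Every continuous kernel satisfies (A2). The finiteness in (A3) is the condition under which Muandet et al. (2020, Theorem 3.3) derive the closed form of $\mathbb M(\theta)$. It is somewhat stronger than the moment condition of Theorem 2.1. For a bounded kernel, $\mathbb E\|\psi\|^r<\infty$ implies $\mathbb E\|\xi_\theta\|^r<\infty$. The parameter $\theta$ is given until Section 4.3.

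## 3 SPECTRAL SELF-NORMALIZATION

Let $Y_1,\dots,Y_n$ be independent, centered, square-integrable vectors in $\mathcal H$. They need not have the same law. Put
$$S=\sum_iY_i,\qquad\Gamma=\sum_iY_i\otimes Y_i,\qquad\Sigma=\mathbb E\Gamma,$$
and assume $\Sigma\neq0$.

**Definition 3.1.** For $s\in\mathcal H$ and $A\in\mathcal T$, let $p(s,A)=P(\|G_A\|\ge\|s\|)$. The *spectral p-value* is $\hat p=p(S,\Gamma)$.

Let $g(t)=\min(t^2,t^3)$. For $\alpha\in(0,1)$, define
$$L=\log\frac e\alpha,\qquad\varrho^2=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}+L,\qquad\Delta=\sum_{i=1}^n\mathbb E\,g\!\left(\frac{\varrho\|Y_i\|}{\|\Sigma\|^{1/2}}\right).$$

**Theorem 3.1.** *There are universal constants $c_0,C>0$ such that, for every $n$ and every $\alpha\in(0,1)$,*
$$P(\hat p\le\alpha)\le\alpha\exp\{C(\Delta^{1/8}+\Delta)\}.$$
*If $\Delta\le c_0L$, then also*
$$P(\hat p\le\alpha)\ge\alpha\exp\{-C(\Delta^{1/8}+\Delta)\}.$$

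The spectrum enters only through $\operatorname{tr}\Sigma$ and $\|\Sigma\|$. In particular, $\Sigma$ may have any rank and any multiplicities.

The proof does not approximate the random critical value by a deterministic one. It carries the critical value through a Lindeberg replacement of the pair $(S,\Gamma)$. Let
$$N(s)=(1+\|s\|^2)^{1/2},\qquad\varphi(t)=(1+e^{-t})^{-1}.$$
For $\beta\in(0,1)$, define $c_\beta(A)$ as the unique solution of $\mathbb E\varphi(N(G_A)-c_\beta(A))=\beta$. Then
$$F_\beta(s,A)=\varphi\big(N(s)-c_\beta(A)\big)$$
is a smooth test of exact size $\beta$ for a Gaussian vector with covariance $A$.

**Proposition 3.1.** *Let $\delta=\sum_i\mathbb Eg(\|Y_i\|)$. There is a universal $C_1\ge1$ such that, for all $\beta\in(0,1)$,*
$$e^{-C_1\delta}\beta\le\mathbb EF_\beta(S,\Gamma)\le e^{C_1\delta}\beta.$$

Two facts explain this bound. A small summand can be replaced by a Gaussian one at a small *multiplicative* cost. A large summand also enlarges $\Gamma$, so that $m$ large summands raise the Gaussian rejection probability by a factor of at most $5^m$, whatever their lengths and directions.

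## 4 KERNEL CONDITIONAL MOMENT TEST AT SMALL LEVELS

### 4.1 SIZE AND POWER

Take $Y_i=\xi_\theta(u_i)/\sqrt n$. Then $(n-1)\widehat{\mathbb M}_n^2=\|S\|^2-\operatorname{tr}\Gamma$, and $\Gamma$ has the same nonzero eigenvalues as the matrix $[h_\theta(u_i,u_j)/n]$. Hence $p(S,\Gamma)$ is the quantity $\hat p_n$ below.

> **Algorithm 1: KCM test with spectral calibration**
>
> 1. Compute $\widehat{\mathbb M}_n^2$ and the eigenvalues $\hat\tau_1,\dots,\hat\tau_n$ of $[h_\theta(u_i,u_j)/n]_{i,j\le n}$.
> 2. Compute $\hat p_n=P_W\big(\sum_j\hat\tau_j(W_j^2-1)\ge(n-1)\widehat{\mathbb M}_n^2\big)$.
> 3. Reject $H_0$ if $\hat p_n\le\alpha$.

Step 2 is a one-dimensional integral (Imhof, 1961), so no resampling is needed. For levels $\alpha_n\in(0,1)$, write $L_n=\log(e/\alpha_n)$.

**Theorem 4.1.** *Assume (A1)–(A3), $H_0$, and $\mathbb E\|\xi_\theta(U)\|^r<\infty$. Then*
$$\frac{P(\hat p_n\le\alpha_n)}{\alpha_n}\to1$$
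*in each of the following cases:*

1. *$r=3$ and $L_n=o(n^{1/3})$;*
2. *$2\le r<3$ and $L_n=O(n^{1-2/r})$.*

*Moreover, $r=2$ suffices for $P(\hat p_n\le\alpha_n)=\alpha_n^{1+o(1)}$ whenever $\alpha_n\to0$ and $L_n=o(n)$.*

Validity at a fixed level is the endpoint $r=2$ of case 2. Since Theorem 3.1 has universal constants and allows different laws, it has two further consequences.

- Consider $e^{o(n^{1/3})}$ tests, where each true null satisfies $\mathbb E\|\xi_\theta\|^3\le C\tau_1^{3/2}$ with a common $C$. Then $\Delta\to0$ uniformly at the Bonferroni level, so the familywise error is at most $\alpha+o(1)$.
- Under $H_0$, the residuals are independent and centered given $x_1,\dots,x_n$. The theorem therefore applies conditionally to any kernel chosen from the covariates, for example by the median heuristic. In that case $\Sigma$ and $\Delta$ are computed from the conditional law.

The calibration costs no local power at a fixed level, and the test is consistent at all the levels above.

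**Proposition 4.1.** *Assume (A1)–(A3).*

1. *If $\mathbb M(\theta)>0$, then almost surely*
$$-\frac1n\log\hat p_n\to\frac{\mathbb M^2(\theta)}{2\|\mathbb E\,\xi_\theta\otimes\xi_\theta\|}.$$
*In particular, the power tends to one whenever $L_n=o(n)$.*
2. *For fixed $\alpha$, Algorithm 1 and the test based on $\gamma_{1-\alpha}$ agree with probability tending to one under $H_0$, and hence under contiguous alternatives.*

### 4.2 SHARPNESS AND THE ORIGINAL CRITICAL VALUES

The ranges in Theorem 4.1 cannot be improved for this test, even when $X$ is constant.

**Theorem 4.2.**

1. *If $L_n/n^{1/3}\to t\in(0,\infty)$, there is a null model with bounded $\xi_\theta$ for which $\lim P(\hat p_n\le\alpha_n)/\alpha_n>1$.*
2. *Let $2\le r<3$, $L_n/n^{1-2/r}\to\infty$ and $L_n=O(n^{1/3}/\log n)$. There is a null model with $\mathbb E\|\xi_\theta\|^r<\infty$ for which $\limsup P(\hat p_n\le\alpha_n)/\alpha_n=\infty$.*

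The critical values of Section 2.1 can break down much earlier.

**Theorem 4.3.** *Let $r>2$, $\epsilon>0$ and $k(x,x')=e^{-(x-x')^2}$. There is a null model with real $X$ and $\psi$ and with $\mathbb E|\psi|^r<\infty$ that has the following property. For every $a>0$ and all large $n$ that are powers of two, at the level $\alpha=n^{-a}$,*
$$P\big(n\widehat{\mathbb M}_n^2>\max(\gamma_{1-\alpha},\hat\gamma_{1-\alpha})\big)\ge n^{-(r-2)-\epsilon}.$$

With three moments, both original tests can thus have an unbounded size ratio at $\alpha=n^{-1.01}$. In the same model, Algorithm 1 has ratio tending to one at $\alpha=\exp(-n^{0.33})$. In this sense the estimated eigenvalues give a better critical value than the true ones.

### 4.3 ESTIMATED PARAMETERS

Suppose now that $H_0$ holds at an unknown $\theta_0\in\mathbb R^{d_\theta}$. Choose a continuous matrix of instruments $a:\mathcal X\to\mathbb R^{d_\theta\times q}$ and set $m_\theta(u)=a(x)\psi(z;\theta)$. We add three conditions.

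**(B1)** The set $\mathcal X$ is compact and $P_X$ has no atoms. The kernel $k$ is continuous, and $\int k(x,\cdot)\,d\nu(x)\ne0$ for every nonzero finite signed measure $\nu$.

**(B2)** On a ball around $\theta_0$, the function $\psi(z;\cdot)$ is twice continuously differentiable, with first and second derivatives bounded uniformly in $z$. The matrix $\mathbb E\partial_\theta m_{\theta_0}$ is invertible.

**(B3)** The estimator satisfies $P(\|\hat\theta-\theta_0\|>Cn^{-1/3})\le Ce^{-cn^{1/3}}$ for some $c,C>0$.

Gaussian and Laplace kernels satisfy the kernel condition in (B1). Condition (B2) does not bound the residual itself.

Any $\sqrt n$-consistent estimator yields (B3) by the usual median device (see Minsker, 2015). Compute it on $\lfloor n^{1/3}\rfloor$ disjoint blocks of equal size, of order $n^{2/3}$, and take the coordinatewise median. Each block has error at most $Cn^{-1/3}$ with probability at least $3/4$, so Hoeffding's inequality gives (B3).

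We remove the estimation effect by a Neyman-type projection:
$$\tilde\xi_i=\xi_{\hat\theta}(u_i)-\hat\Pi\,m_{\hat\theta}(u_i),\qquad\hat\Pi=\Big(\sum_i\partial_\theta\xi_{\hat\theta}(u_i)\Big)\Big(\sum_i\partial_\theta m_{\hat\theta}(u_i)\Big)^{-1}.$$
Set $\hat\Pi=0$ if this expression is undefined. Let $\tilde p_n$ be the output of Algorithm 1 with $h_\theta(u_i,u_j)$ replaced by $\langle\tilde\xi_i,\tilde\xi_j\rangle$. These inner products are computable from the kernel matrix.

**Theorem 4.4.** *Assume (A1)–(A3) and $H_0$ at $\theta_0$, together with (B1)–(B3) and $\mathbb E\|\psi(Z;\theta_0)\|^r<\infty$. If $\alpha_n\le1/2$ falls under case 1 or case 2 of Theorem 4.1, then $P(\tilde p_n\le\alpha_n)/\alpha_n\to1$.*

## 5 RELATED WORK

**Kernel specification tests.** Escanciano (2024, 2026) and Li et al. (2026) extend kernel moment tests to estimated parameters and nuisance functions. They prove bootstrap validity and study local power at a fixed level. Projections like the one in Section 4.3 are standard in that literature. Sang et al. (2026) study spectral regularization of the statistic. Calibration by Gram eigenvalues is due to Gretton et al. (2009) for the two-sample problem, and it is equivalent to Gaussian multiplier calibration of the kind used by Hansen (1996).

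**Additive error bounds.** Bentkus and Götze (1999) obtain the rate $1/n$ for degenerate $U$-statistics with at least nine nonzero eigenvalues. Chakraborty and Das (2026) give Gaussian and bootstrap approximations for Hilbert norms under weaker spectral conditions. Bounds of this kind control the size ratio only at polynomially small levels. Fang et al. (2023) obtain relative errors for quadratic forms in finite dimension, under exponential moments.

**Self-normalized moderate deviations.** This is the closest line of work. When $\mathcal H=\mathbb R$, the p-value $\hat p$ is the two-sided normal p-value of a self-normalized sum. Theorem 4.1 then reduces to results of Shao (1997, 1999) and Jing et al. (2003), whose error term is sharper than ours. We borrow from them the separation of large and small summands. Theorem 4.2 also concerns this scalar case, and its first part follows directly from Wang (2011).

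Hotelling's statistic is treated by Liu and Shao (2013) and, under weaker moments, by Jing et al. (2026) and Liu et al. (2026). Two recent preprints (arXiv:2612.11551 and arXiv:2612.20356) treat rectangles and maxima for coordinatewise self-normalized sums. These statistics do not include the RKHS norm.

For degenerate $U$-statistics, Ge et al. (2025) prove a self-normalized moderate deviation theorem that allows some infinite variances. It determines the logarithm of the tail probability, and its normalizer uses the population expansion of the kernel. The last assertion of Theorem 4.1 is a counterpart with an observable normalizer. Cases 1 and 2 determine the probability itself.

## 6 CONCLUSION

With Gram eigenvalues, the limit law of the KCM statistic gives p-values whose relative error vanishes down to $\exp(-o(n^{1/3}))$ under three moments. The original critical values can fail at polynomially small levels. Our ranges are sharp, but we do not claim that the exponent $1/8$ or the dependence on $\operatorname{tr}\Sigma/\|\Sigma\|$ in Theorem 3.1 is optimal. We have not studied the test numerically.

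# Appendix

## A Proofs

In A.1–A.3, all constants, including those in $O(\cdot)$, are universal. Afterwards they may depend on the model.

### A.1 Gaussian estimates

Write $H_A(t)=P(\|G_A\|^2\ge t)$. For $A\ne0$, this function is continuous, and it is strictly decreasing on $[0,\infty)$.

**Lemma A.1.** *Let $A,B\in\mathcal T$ and $\lambda=\|A\|>0$.*

*(a) For $\nu\ge\lambda$, we have $\mathbb E\exp\{\|G_A\|^2/(4\nu)\}\le\exp\{\operatorname{tr}A/(2\nu)\}$. Hence $H_A(2\operatorname{tr}A+4\lambda x)\le e^{-x}$.*

*(b) For $t\in\mathbb R$ and $v\ge0$, we have $H_A(t+\lambda v)\ge e^{-v/2-\sqrt v}H_A(t)$.*

*(c) Let $f:\mathcal H\to[0,1]$ be a nondecreasing function of the norm. For $y_1,\dots,y_m\in\mathcal H$,*
$$\mathbb Ef\Big(G_B+\sum_jy_j\Big)\le5^m\,\mathbb Ef\big(G_{B+\sum_jy_j\otimes y_j}\big).$$

*Proof.* (a) Write $\|G_A\|^2=\sum_j\lambda_jW_j^2$ with $\lambda_1=\lambda$. For $0\le z<1/(2\lambda)$,
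$$\mathbb Ee^{z\|G_A\|^2}=\prod_j(1-2z\lambda_j)^{-1/2}\le\exp\frac{z\operatorname{tr}A}{1-2z\lambda}.\tag{2}$$
Take $z=1/(4\nu)$. The tail bound follows from Markov's inequality with $\nu=\lambda$.

(b) The normal hazard rate at $x\ge0$ is at most $1+x$. Integrating it from $\sqrt{t_+}$ to $\sqrt{(t+v)_+}$ gives
$$P(W^2\ge t+v)\ge e^{-v/2-\sqrt v}P(W^2\ge t)\qquad(t\in\mathbb R).$$
Apply this conditionally on $W_2,W_3,\dots$.

(c) Let $m\ge1$ and $y=\sum_jy_j$. By Cauchy–Schwarz, $y\otimes y/m\preceq\sum_jy_j\otimes y_j$. The Gaussian vector on the right of (c) therefore has the law of $G_B+Wy/\sqrt m$ plus an independent Gaussian vector. Two applications of Anderson's inequality give
$$\mathbb Ef\big(G_{B+\sum_j y_j\otimes y_j}\big)\ge\mathbb Ef(G_B+Wy/\sqrt m)\ge P(W^2\ge m)\,\mathbb Ef(G_B+y).$$
By (b), $P(W^2\ge m)\ge e^{-3m/2}\ge5^{-m}$. ∎

Let $t=\operatorname{tr}B$. Part (a) with $\nu=t$, together with $x\le t+x^2/(4t)$, gives
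$$\mathbb Ee^{\|G_B\|}\le e^{t+1/2},\qquad\text{and}\qquad\mathbb E\|G_B\|^3e^{\|G_B\|}\le Ct^{3/2}\ \text{ if }t\le1.\tag{3}$$

### A.2 Proof of Proposition 3.1

Fix $\beta$ and write $c=c_\beta$ and $F=F_\beta$.

**Step 1: a Taylor expansion with relative remainder.** The logistic function satisfies $|\varphi''|,|\varphi'''|\le\varphi'\le\varphi$. In particular, $\log\varphi$ and $\log\varphi'$ are 1-Lipschitz. For $j=1,2,3$, the $j$th derivative of $z\mapsto N(s+zy)$ is at most $\|y\|^j$ in absolute value.

Fix $s\in\mathcal H$ and $a\in\mathbb R$. Let $\varphi_0,\varphi_0',\varphi_0''$ denote the values at $N(s)-a$. On $[0,1]$, the third derivative of $z\mapsto\varphi(N(s+zy)-a-zu)$ is bounded by $5(\|y\|+|u|)^3e^{\|y\|+|u|}\varphi_0'$. Since $|u|\|y\|\le\|y\|^3+|u|^{3/2}$, Taylor's formula gives, for $|u|\le1$,
$$\varphi(N(s+y)-a-u)=\varphi_0+\varphi_0'\Big\{\langle v,y\rangle+\langle y,Qy\rangle-u+O\big((\|y\|^3+|u|^{3/2})e^{\|y\|}\big)\Big\}.\tag{4}$$
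Here $v=\nabla N(s)$ and $Q=\frac12\{\nabla^2N(s)+(\varphi_0''/\varphi_0')\,v\otimes v\}$. Both have norm at most one.

**Step 2: smoothness of the critical value.** We claim that for every $A\in\mathcal T$ there is an operator $D_A$ with $\|D_A\|\le1$ such that, for $B\in\mathcal T$ and $t=\operatorname{tr}B$,
$$|c(A+B)-c(A)|\le t,\qquad|c(A+B)-c(A)-\operatorname{tr}(D_AB)|\le Ct^{3/2}.\tag{5}$$

In (4), take $a=c(A)$ and independent $s=G_A$, $y=G_B$. Set $D_A=\mathbb E[\varphi_0'Q]/\mathbb E\varphi_0'$. For $t\le1$ and $|u|\le1$, (3) gives
$$\mathbb E\varphi(N(G_{A+B})-c(A)-u)-\beta=(\mathbb E\varphi_0')\big\{\operatorname{tr}(D_AB)-u+O(t^{3/2}+|u|^{3/2})\big\}.$$
The left side decreases in $u$ and vanishes at $u=c(A+B)-c(A)$.

Take $u=\operatorname{tr}(D_AB)\pm Kt^{3/2}$ with $0<t\le t_0=\min(1/2,K^{-2})$, so that $|u|\le2t\le1$. For a large universal $K$, the right side has opposite signs at these two points. This proves the second bound in (5) for $t\le t_0$.

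For arbitrary $B$, add it in $j$ equal parts. For large $j$ this gives $|c(A+B)-c(A)|\le t+Kt^{3/2}/\sqrt j$. Letting $j\to\infty$ proves the first bound. The first bound implies the second for $t>t_0$.

It follows from (5) that
$$\Big|\log\frac{F(s+y,A+B)}{F(s,A)}\Big|\le\|y\|+t.\tag{6}$$
For $t\le1$, combining (4), (5) and $\varphi'\le\varphi$ gives
$$\frac{F(s+y,A+B)}{F(s,A)}=1+\langle v',y\rangle+\langle y,Q'y\rangle+\operatorname{tr}(RB)+O\big((\|y\|^3+t^{3/2})e^{\|y\|}\big),\tag{7}$$
where $v',Q',R$ have norm at most one and do not depend on $(y,B)$.

**Step 3: replacing one summand.** Let $\Sigma_i=\mathbb EY_i\otimes Y_i$ and $\delta_i=\mathbb Eg(\|Y_i\|)$. Define
$$\begin{aligned}
\mathcal K_if(s,A)&=\mathbb Ef(s+Y_i,A+Y_i\otimes Y_i),\\
\mathcal K_i^\circ f(s,A)&=\mathbb E\big[f(s+Y_i,A+Y_i\otimes Y_i)\,1\{\|Y_i\|\le1\}\big],\\
\mathcal P_if(s,A)&=\mathbb Ef(s+G_{\Sigma_i},A+\Sigma_i).
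\end{aligned}$$
We claim that, pointwise,
$$\mathcal K_i^\circ F\le e^{C\delta_i}\mathcal P_iF,\qquad\mathcal K_iF\ge e^{-C\delta_i}\mathcal P_iF.\tag{8}$$
Note that $t=\operatorname{tr}\Sigma_i\le\delta_i^{2/3}+\delta_i$. Also $\mathbb E[\|Y_i\|^j1\{\|Y_i\|>1\}]\le\delta_i$ for $j=0,1,2$.

Suppose first that $\delta_i\le\delta_0$, a small universal constant. By (3), (7) and $\mathbb EY_i=0$, both $\mathcal K_i^\circ F/F$ and $\mathcal P_iF/F$ equal
$$1+\operatorname{tr}\{(Q'+R)\Sigma_i\}+O(\delta_i).$$
Both are at least $1/2$ if $\delta_0$ is small. Their ratio is thus $e^{O(\delta_i)}$, and (8) follows because $\mathcal K_iF\ge\mathcal K_i^\circ F$.

Suppose next that $\delta_i>\delta_0$. By (3), (6) and Jensen's inequality,
$$\frac{\mathcal K_i^\circ F}F\le e^2,\qquad\frac{\mathcal K_iF}F\ge e^{-\sqrt t-t},\qquad e^{-\sqrt t-t}\le\frac{\mathcal P_iF}F\le e^{2t+1/2}.$$
Since $1+t\le C\delta_i$, (8) holds in this case too.

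**Step 4: replacing all summands.** The operators above preserve inequalities. They commute, because they are convolutions. Therefore
$$\mathbb EF(S,\Gamma)=\Big(\prod_i\mathcal K_i\Big)F(0,0)\ge e^{-C\delta}\Big(\prod_i\mathcal P_i\Big)F(0,0)=e^{-C\delta}\,\mathbb EF(G_\Sigma,\Sigma)=e^{-C\delta}\beta.$$

For the upper bound, split the expectation according to the set $I=\{i:\|Y_i\|>1\}$. Fix $I$ and the values $(y_i)_{i\in I}$. Put
$$y=\sum_{i\in I}y_i,\qquad A=\sum_{i\in I}y_i\otimes y_i,\qquad B=\sum_{i\notin I}\Sigma_i.$$
By (8), and by Lemma A.1(c) with $f=F(\cdot,A+B)$,
$$\Big(\prod_{i\notin I}\mathcal K_i^\circ\Big)F(y,A)\le e^{C\delta}\,\mathbb EF(y+G_B,A+B)\le e^{C\delta}5^{|I|}\,\mathbb EF(G_{A+B},A+B)=e^{C\delta}5^{|I|}\beta.$$
Integrate over the large summands and sum over $I$. Since $P(\|Y_i\|>1)\le\delta_i$,
$$\mathbb EF(S,\Gamma)\le e^{C\delta}\beta\prod_i(1+5\delta_i)\le e^{(C+5)\delta}\beta.\qquad∎$$

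### A.3 Proof of Theorem 3.1

If $\Delta>c_0L$, the upper bound exceeds one once $C\ge1/c_0$. So assume $\Delta\le c_0L$.

**Step 1: parameters.** Put
$$\eta=\eta_0\min(1,\Delta)^{2/7},\quad\ell=\log\frac1\eta,\quad\kappa=30\eta\sqrt\ell,\quad d=\frac{C_1\Delta}{\eta^3},\quad w=4(d+\ell).$$
Choose the universal constant $\eta_0$ so that every $\eta\le\eta_0$ satisfies $\ell\ge1$, $\kappa\le1/16$ and $2C_2\sqrt\kappa\le1/8$. Here $C_2$ is the constant in (10) below, which does not depend on $\eta_0$.

We have $d=C_1\eta_0^{-3}\max(\Delta^{1/7},\Delta)$. The choice $c_0=(\eta_0^3/C_1)^7$ therefore gives $d\le L$, and hence $w\le8L\ell$.

Both $\hat p$ and $\Delta$ are invariant under a common rescaling of the $Y_i$. Rescale so that $\|\Sigma\|=b:=\varrho^2/\eta^2$. Then $\Delta=\sum_i\mathbb Eg(\eta\|Y_i\|)\ge\eta^3\delta$, so $C_1\delta\le d$.

**Step 2: a crude bound on $\Gamma$.** Let $\lambda=\|\Gamma\|$ and $T=\sum_i\min(\|Y_i\|^2/b,1)$. Define
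$$\mathcal E=\{\lambda\ge b/2,\ \ T\le2\operatorname{tr}\Sigma/b+L+w\}.$$
Let $e_1$ be a leading unit eigenvector of $\Sigma$. Since $e^{-x}\le1-x+\min(x,x^{3/2})$ for $x\ge0$,
$$\mathbb E\exp\Big(-\sum_i\langle Y_i,e_1\rangle^2\Big)\le e^{-b+\delta}.$$
Moreover, $b/2\ge L/(2\eta^2)\ge10L\ell\ge d+L+w$. Markov's inequality gives $P(\lambda<b/2)\le e^{-b/2+d}\le e^{-L-w}$.

The inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^T\le e^{2\operatorname{tr}\Sigma/b}$. Consequently
$$P(\mathcal E^c)\le2e^{-L-w}\le\alpha e^{-w}.\tag{9}$$
We always have $\|Y_i\|^2\le\lambda$. On $\mathcal E$ it follows that $\operatorname{tr}\Gamma\le\max(b,\lambda)T\le18\lambda\varrho^2\ell$.

**Step 3: comparing critical values.** Fix a sample in $\mathcal E$. Let
$$J(t)=P_G(N(G_\Gamma)\ge t)=H_\Gamma(t_+^2-1),$$
and define $t_\alpha$ by $J(t_\alpha)=\alpha$. By Lemma A.1(a),
$$t_\alpha^2\le1+2\operatorname{tr}\Gamma+4\lambda L\le41\lambda\varrho^2\ell.$$
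As $\lambda\ge\varrho^2/(2\eta^2)$, we obtain $t_\alpha/\lambda\le10\eta\sqrt\ell$. Likewise $2w/\lambda\le32\ell\eta^2\le10\eta\sqrt\ell$. Lemma A.1(b) now gives
$$\begin{aligned}
J(t_\alpha-u)&\le\alpha e^{\kappa u/2+\sqrt{\kappa u}}&&(u\ge0),\\
J(t_\alpha+u)&\ge\alpha e^{-\kappa u/2-\sqrt{\kappa u}}&&(0\le u\le2w).
\end{aligned}$$

Let $\zeta$ have distribution function $\varphi$. Then $\bar J(t):=\mathbb E_G\varphi(N(G_\Gamma)-t)=\mathbb E_\zeta J(t+\zeta)$. Hence
$$\begin{aligned}
\bar J(t_\alpha-w)&\le\mathbb E_\zeta J(t_\alpha-w-|\zeta|)\le\alpha e^{\kappa w/2+\sqrt{\kappa w}}\,\mathbb Ee^{\sqrt\kappa(1+|\zeta|)},\\
\bar J(t_\alpha+w)&\ge\varphi(w)J(t_\alpha+2w)\ge\alpha\exp\{-e^{-w}-\kappa w-\sqrt{2\kappa w}\}.
\end{aligned}$$
Since $\sqrt\kappa\le1/4$, we have $\mathbb Ee^{\sqrt\kappa(1+|\zeta|)}\le e^{C\sqrt\kappa}$. Also $w\ge1$ and $e^{-w}\le\eta\le\sqrt\kappa$. Thus, for a universal $C_2$,
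$$\bar J(t_\alpha-w)\le\alpha e^{\varepsilon},\qquad\bar J(t_\alpha+w)\ge\alpha e^{-\varepsilon},\qquad\varepsilon:=C_2(\kappa w+\sqrt{\kappa w})\le w/8.\tag{10}$$

**Step 4: removing the smoothing.** Let $F_\pm=F_{\alpha e^{\pm\varepsilon}}(S,\Gamma)$, with $F_+=1$ if $\alpha e^\varepsilon\ge1$. Proposition 3.1 gives
$$\mathbb EF_+\le\alpha e^{\varepsilon+d},\qquad\mathbb EF_-\ge\alpha e^{-\varepsilon-d}.$$
On $\mathcal E$, put $z=N(S)-t_\alpha$. Then $\hat p\le\alpha$ if and only if $z\ge0$. By (10), $F_+\ge\varphi(z+w)$ and $F_-\le\varphi(z-w)$. For all real $z$,
$$1\{z\ge0\}\le(1+e^{-w})\varphi(z+w),\qquad\varphi(z-w)\le1\{z\ge0\}+2e^{-w}\varphi(z+w).$$
Taking expectations and using (9), we get
$$\alpha e^{-\varepsilon-d}-3\alpha e^{\varepsilon+d-w}\le P(\hat p\le\alpha)\le(1+2e^{-w})\,\alpha e^{\varepsilon+d}.$$
Since $2\varepsilon+2d\le3w/4$, we have $e^{2\varepsilon+2d-w}\le e^{-w/4}\le\eta\le1/6$. Therefore
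$$\Big|\log\frac{P(\hat p\le\alpha)}\alpha\Big|\le\varepsilon+d+6\eta\le C\big(d+\sqrt\eta\,\ell^{3/2}\big).$$
The last step uses $\sqrt{\kappa w}\le\kappa+d+2\sqrt{\kappa\ell}$. Finally, $d\le C(\Delta^{1/8}+\Delta)$ and $\sqrt\eta\,\ell^{3/2}\le C\eta^{7/16}\le C\Delta^{1/8}$. ∎

### A.4 Proof of Theorem 4.1

The argument applies to i.i.d. copies of any nonzero centered vector $\xi\in\mathcal H$ with $r$ moments. With $a_n=\varrho/\sqrt{n\|\Sigma\|}$, we have $\Delta=n\,\mathbb Eg(a_n\|\xi\|)$ and $a_n^2\le CL_n/n\to0$.

For $r\in[2,3]$, the bound $g(t)\le t^r$ gives $\Delta=O(L_n^{r/2}n^{1-r/2})$. If $r<3$, then $g(t)/t^r\to0$ as $t\to0$, and dominated convergence improves $O$ to $o$. Thus $\Delta\to0$ in cases 1 and 2.

In the last assertion, $\Delta=o(L_n)$ and $L_n\to\infty$, so $\Delta^{1/8}+\Delta=o(L_n)$. Theorem 3.1 gives all three conclusions. ∎

### A.5 Proof of Proposition 4.1

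By the strong law in separable Banach spaces, almost surely $\|S\|^2/n\to\mathbb M^2(\theta)$ and $\Gamma\to\mathbb E\,\xi_\theta\otimes\xi_\theta$ in trace norm. Let $\lambda=\|\Gamma\|$. Lemma A.1(b) and (2) give, for $t\ge0$ and $0<\epsilon<1$,
$$-\frac t{2\lambda}-\sqrt{\frac t\lambda}\le\log H_\Gamma(t)\le-\frac{(1-\epsilon)t}{2\lambda}+\frac{\operatorname{tr}\Gamma}{2\epsilon\lambda}.$$
Put $t=\|S\|^2$ and divide by $n$. Letting $n\to\infty$ and then $\epsilon\to0$ proves part 1.

Under $H_0$, convergence in trace norm implies $\sum_j|\hat\tau_j-\tau_j|\to0$ for the ordered eigenvalues. The limit in Theorem 2.1 has a continuous distribution function that is strictly increasing on its support. The critical value of Algorithm 1 therefore converges to $\gamma_{1-\alpha}$, and part 2 follows from Theorem 2.1. ∎

### A.6 Proof of Theorem 4.2

Let $X$ be constant, $q=1$ and $k(X,X)=1$. The test rejects when $|\sum\psi_i|\ge x_n(\sum\psi_i^2)^{1/2}$, where $2(1-\Phi(x_n))=\alpha_n$. In both parts, $x_n^2\sim2L_n\to\infty$.

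**Part 1.** Take a centered two-point variable $\psi$ with variance one and $\mathbb E\psi^3\ne0$. Apply Theorem 2.2(2) to $\psi$ and to $-\psi$. The ratio tends to $\cosh\{(2t)^{3/2}\mathbb E\psi^3/3\}>1$.

**Part 2.** Put $v_j=2^{-j}n_j^{1/r}$. Choose $n_1$ large and $n_{j+1}\ge2n_j$, growing so fast that
$$x_{n_j}v_j/\sqrt{n_j}\ge j,\qquad\max_{i<j}v_i\le\log n_j.$$
Let $\psi$ be a mixture whose $j$th component is the point $-v_j$, with weight $1/n_j$. The remaining weight is split equally between $\mu_*\pm1$, where $\mu_*$ is chosen to make $\mathbb E\psi=0$. Then $\mathbb E|\psi|^r<\infty$ and $\mathbb E\psi^2\le2$.

Let $n=n_j$ with $j$ large, and write $x=x_n$. With probability at least $(1-2/n)^n\ge1/10$, no observation comes from a component of index $j$ or higher. Condition on this event. The observations are then i.i.d. and bounded by $\log n$, with mean $\mu\ge v_j/n$ and variance in $[1/2,3]$.

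Put $S_0=\sum(\psi_i-\mu)$, $V_0^2=\sum(\psi_i-\mu)^2$ and $u=v_j/(4\sqrt n)\le1$. If $S_0\ge(x-u)V_0$ and $V_0\le2\sqrt n$, then, since $x\le\sqrt n/2$,
$$\sum\psi_i\ge xV_0+n\mu/2\ge x(V_0+\sqrt n\,\mu)\ge x\Big(\sum\psi_i^2\Big)^{1/2}.$$
Hoeffding's inequality gives $P(V_0>2\sqrt n)\le e^{-cn/\log^4n}=o(\alpha_n)$. Theorem 2.2(1) applies because $x^3\log n/\sqrt n\to0$. It yields
$$P(S_0\ge(x-u)V_0)\sim1-\Phi(x-u)\ge e^{u(x-u)}(1-\Phi(x))\ge e^{j/4-1}\alpha_n/2.$$
The size ratio therefore diverges along $(n_j)$. ∎

### A.7 Proof of Theorem 4.3

**The model.** Fix $s\in(0,1/r)$ with $(2r+1)s<\epsilon$. For $n=2^j$ with $j\ge j_0$, put
$$m_n=n^{1/r-s},\qquad M_n=n^{1+s}/m_n,\qquad\pi_n=n^{-s}M_n^{-r},\qquad v_n=m_n+n\pi_nM_n.$$
Since $M_n\ge n^{1-1/r}$ and $r>2$, we have $v_n\le2m_n$.

Let $(X,\psi)$ take the values $(n,1)$, $(n,M_n)$ and $(n,-v_n)$ with probabilities $m_n/n$, $\pi_n$ and $1/n$. For large $j_0$, these probabilities sum over $j$ to less than one. Put the remaining mass at $(0,0)$. Then $\mathbb E[\psi\mid X]=0$, and
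$$\mathbb E|\psi|^r\le\sum_{n=2^j}\big(m_n/n+n^{-s}+2^rn^{-rs}\big)<\infty.$$

**The event.** Take a sample of size $n=2^j$ and let $K=10\,\mathbb E\psi^2$. Let $\mathcal E_i$ be the event that observation $i$ equals $(n,M_n)$ and that the other observations satisfy the following conditions:

- none equals $(n,M_n)$ or $(n,-v_n)$;
- between $m_n/2$ and $2m_n$ of them equal $(n,1)$;
- $\sum_{l\ne i}\psi_l^2\le Kn$.

The probabilities of the first two conditions tend to $1/e$ and $1$. The third has probability at least $0.9$. The events $\mathcal E_i$ are disjoint, so for large $n$,
$$P\Big(\bigcup_i\mathcal E_i\Big)\ge\frac{n\pi_n}4=\frac14n^{2-r-(2r+1)s}\ge n^{2-r-\epsilon}.$$

**Both tests reject on $\mathcal E_i$.** All other support points of $X$ are at distance at least $n/2$ from $n$. Hence $\sum_{l:x_l\ne n}|h_\theta(u_i,u_l)|\le1$ for large $n$. The sum of $h_\theta$ over pairs of distinct indices other than $i$ is $\|\sum_{l\ne i}\xi_\theta(u_l)\|^2-\sum_{l\ne i}\psi_l^2\ge-Kn$. Thus
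$$n(n-1)\widehat{\mathbb M}_n^2\ge M_nm_n-2-Kn,\qquad\text{so}\qquad n\widehat{\mathbb M}_n^2\ge n^s/2.$$
This exceeds $\gamma_{1-\alpha}$, which is $O(\log n)$ by Lemma A.1(a).

Write $e_l=w_l-1$. The bootstrap statistic (1) is at most
$$\frac2n|e_i|\,\Big|\sum_{l\ne i}e_lh_\theta(u_i,u_l)\Big|+\frac1n\Big\|\sum_{l\ne i}e_l\xi_\theta(u_l)\Big\|^2.\tag{11}$$
For fixed vectors $z_l$, the sum $\sum_le_lz_l$ is a sum of $n$ independent centered draws from $z_1,\dots,z_n$. By Rosenthal's inequality, its $L^p$ norm is at most $C_p(\sum_l\|z_l\|^2)^{1/2}$. This also covers $e_i$ itself.

By Cauchy–Schwarz, the conditional $L^p$ norm of (11) is therefore at most
$$C_p(M_n\sqrt{m_n}/n+1)=C_pn^s(m_n^{-1/2}+n^{-s}).$$
For a large fixed $p$ and all large $n$, Markov's inequality shows that (11) exceeds $n^s/4$ with conditional probability less than $n^{-a}$. Hence $\hat\gamma_{1-\alpha}\le n^s/4$. ∎

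### A.8 Proof of Theorem 4.4

Let $K=n^{1/3}$, so that $L_n=o(K)$ in both cases. Write $\psi_i=\psi(z_i;\theta_0)$ and $V^2=n^{-1}\sum\|\psi_i\|^2$. Define
$$\Pi=(\mathbb E\partial_\theta\xi_{\theta_0})(\mathbb E\partial_\theta m_{\theta_0})^{-1},\qquad B(x)v=v\,k(x,\cdot)-\Pi a(x)v,\qquad Y_i=B(x_i)\psi_i/\sqrt n.$$
The $Y_i$ are i.i.d. and centered. Let $S$, $\Gamma$, $\lambda=\|\Gamma\|$ and $\hat p$ refer to these vectors. Put $\tilde Y_i=\tilde\xi_i/\sqrt n$ and $\tilde S=\sum\tilde Y_i$.

**Step 1: a deterministic bound on $\Gamma$.** Each coordinate of $\Pi a(x)v$ is the kernel embedding of a measure that is absolutely continuous with respect to $P_X$. Such a measure has no atoms, whereas $k(x,\cdot)$ embeds a point mass. By (B1), $B(x)v\ne0$ for $v\ne0$.

The set $\{B(x)v:x\in\mathcal X,\ \|v\|=1\}$ is thus compact and omits zero. Hence some finite-rank orthogonal projection $P_0$ satisfies $\|P_0B(x)v\|\ge c\|v\|$ for all $x$ and $v$. Since $\operatorname{rank}(P_0)\lambda\ge\operatorname{tr}(P_0\Gamma)$, we obtain
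$$cV^2\le\lambda\le\operatorname{tr}\Gamma\le CV^2.\tag{12}$$
In particular $\mathbb E\Gamma\ne0$, and A.4 applies to $\hat p$.

**Step 2: a likely event.** Outside an event of probability at most $Ce^{-cK}=o(\alpha_n)$,
$$V\ge c,\qquad\|\hat\theta-\theta_0\|+\|\hat\Pi-\Pi\|\le C/K,\qquad\Big\|n^{-1/2}\sum_im_{\theta_0}(u_i)\Big\|\le C\sqrt K\,V.\tag{13}$$
The first bound follows from Hoeffding's inequality applied to $\min(\|\psi_i\|^2,1)$.

The second follows from (B2), (B3) and Hoeffding's inequality for the bounded Jacobians at $\theta_0$, because $\sqrt{K/n}=1/K$.

The third is trivial if $m_{\theta_0}=0$ almost surely. Otherwise, apply the last assertion of Theorem 4.1 to the vectors $m_{\theta_0}(u_i)$. Their spectral p-value exceeds $e^{-K}$ with probability at least $1-e^{-K/2}$ for large $n$. Lemma A.1(a) then gives the bound.

**Step 3: the estimation effect.** Work on the event (13). Expand $\sum_i(\xi_{\theta_0}-\hat\Pi m_{\theta_0})(u_i)$ around $\hat\theta$, holding $\hat\Pi$ fixed. The linear term vanishes by the definition of $\hat\Pi$. Therefore
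$$\|\tilde S-S\|\le C\sqrt n/K^2+C\sqrt K\,V/K\le CV/\sqrt K.$$
Also $\|\tilde Y_i-Y_i\|\le C(1+\|\psi_i\|)/(K\sqrt n)$, so $\sum_i\|\tilde Y_i-Y_i\|^2\le CV^2/K^2$.

Couple the two Gaussian vectors as $\sum W_iY_i$ and $\sum W_i\tilde Y_i$. By Lemma A.1(a), their distance exceeds $CV/\sqrt K$ with conditional probability at most $e^{-K}$. Put $J(t)=P_G(\|G_\Gamma\|\ge t)$ and $u=C\sqrt{\lambda/K}$, with $C$ large. By (12),
$$J(\|S\|+u)-e^{-K}\le\tilde p_n\le J(\|S\|-u)+e^{-K}.\tag{14}$$

**Step 4: comparing rejection events.** Define $t_\pm$ by $J(t_\pm)=\alpha_n\pm e^{-K}$. By Lemma A.1(a) and (12), $t_\pm\le C\sqrt{\lambda L_n}$. Hence
$$(2t_\pm u+u^2)/\lambda\le C\sqrt{L_n/K}\to0.$$
Since $e^{-K}=o(\alpha_n)$, Lemma A.1(b) gives a deterministic sequence $\epsilon_n\to0$ such that
$$J(t_+-u)\le(1+\epsilon_n)\alpha_n,\qquad J(t_-+u)\ge(1-\epsilon_n)\alpha_n.$$
Recall that $\hat p=J(\|S\|)$. On the event (13), it follows from (14) that
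$$\hat p\le(1-\epsilon_n)\alpha_n\ \Longrightarrow\ \tilde p_n\le\alpha_n\ \Longrightarrow\ \hat p\le(1+\epsilon_n)\alpha_n.$$
By A.4, the first and last events both have probability $(1+o(1))\alpha_n$. The complement of (13) has probability $o(\alpha_n)$, and the theorem follows. ∎
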